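\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}[1]{\mathrm{Law}(#1)}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\opt}{\theta^{\dagger}}
\newcommand{\dint}{\,\mathrm{d}}

\title{The Critical Step Size for Global Optimization by Stochastic Gradient Langevin Dynamics with Mixing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

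\begin{document}

\maketitle

\begin{abstract}
We determine how small the step size $\la$ of stochastic gradient Langevin dynamics must be, as the inverse temperature $\beta$ grows and $\la\to0$, for the iterates to concentrate at the global minimizer for every stationary data stream with a given $\alpha$-mixing rate. The stochastic gradients are uniformly dissipative, of linear growth and almost surely continuous at each point. The potential is fixed. It has a locally Lipschitz gradient, a unique global minimizer, a critical set made of finitely many rectifiably connected pieces, and critical depth $D^*>0$. For the mixing rate $n^{-p}$, the critical step size is $e^{-\beta D^*/p}$ and the critical number of observations is $e^{\beta D^*(1+1/p)}$, both on the exponential scale. For the rate $e^{-cn^\ga}$, sufficiently long runs always succeed if and only if $\la\beta^{1/\ga}$, $\la\beta\log\beta$ or $\la\beta$ tends to zero, according as $\ga<1$, $\ga=1$ or $\ga>1$.
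\end{abstract}

\section{Introduction}

Given a step size $\la>0$, an inverse temperature $\beta>0$ and a measurable function $H:\R^d\times\R^m\to\R^d$, the stochastic gradient Langevin dynamics (SGLD) of Welling and Teh \cite{wt} is the recursion
\begin{equation}\label{eq:theta}
\theta_{k+1}=\theta_k-\la H(\theta_k,Y_k)+\sqrt{2\la/\beta}\,\xi_{k+1}.
\end{equation}
The $\xi_k$ are independent standard Gaussian vectors, the data stream $(Y_k)_{k\in\Z}$ is strictly stationary and independent of them, and $\theta_0$ is deterministic.

Suppose that $\E H(\theta,Y_0)=\nabla U(\theta)$ for a potential $U$ with a unique global minimizer $\opt$. The Gibbs law, proportional to $e^{-\beta U}$, concentrates at $\opt$ as $\beta$ grows. SGLD is used for non-convex optimization in the expectation that
\begin{equation}\label{eq:goal}
\frac1n\sum_{k=0}^{n-1}\E|\theta_k-\opt|\to0
\end{equation}
when $\beta\to\infty$, with $\la$ small enough and $n$ large enough. This article determines what ``small enough'' and ``large enough'' mean for mixing data.

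Lovas and R\'asonyi \cite{lr} start from this use of SGLD. They prove a law of large numbers and, for $\alpha$-mixing data, a functional central limit theorem, both at fixed $\la$ and $\beta$. The transfer of mixing behind their results was developed further in \cite{lovas,lrt}. These results do not locate the limiting law. For conditionally $L$-mixing data, Chau et al.\ \cite{chau} show that its Wasserstein distance from the Gibbs law is $O(\sqrt\la)$; see \cite{rrt} for earlier bounds with independent data. The constants involve the relaxation time of the Langevin diffusion, which is exponential in $\beta$ when $U$ has several wells. Such bounds therefore call for exponentially small steps, and do not say whether these are needed. The next example suggests that the answer depends on the data.

\begin{example}
{\rm Let $U$ have two wells, and let $D^*$ be the depth of the one that does not contain $\opt$. Suppose that the data are binary and arrive in occasional bursts, a given time being covered by a burst of $\ell$ consecutive ones with probability about $\ell^{-p}$. The mixing coefficients are then of order $n^{-p}$. A burst of length $1/\la$ can move the iterates a distance of order one, and so it can carry them into the wrong well. Measured in units of $1/\la$ steps, such bursts occur at rate $\la^p$, while the Gaussian noise needs time $e^{\beta D^*}$ to undo their effect. One expects the algorithm to fail if $\la^pe^{\beta D^*}$ is large.}
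\end{example}

We prove that this heuristic gives the exact worst-case exponent. Our results hold in any fixed dimension, for uniformly dissipative stochastic gradients and potentials whose critical set has finitely many rectifiably connected pieces (Assumptions \ref{as:U} and \ref{as:H}). With each mixing rate we associate an explicit function $N$. Let $D^*$ be the critical depth of $U$. If
$$
\la N(\rho\beta)\to0\qquad\text{and}\qquad n\la\ge e^{\rho\beta}
$$
for some $\rho>D^*$, then \eqref{eq:goal} holds for every such stream. For regular mixing rates, which include the polynomial, stretched exponential and geometric ones, we prove the converse: if these conditions fail for some $\rho<D^*$, then \eqref{eq:goal} fails in some example. In particular, when $D^*>0$, the assumptions of \cite{lr} do not guarantee \eqref{eq:goal} for any step size $\la=\beta^{-r}$ with $r>0$, however long the run.

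The critical depth comes from simulated annealing; see Hajek \cite{hajek} and Holley, Kusuoka and Stroock \cite{hks}. The condition on $n\la$ is the classical one. Annealing with noisy gradients was studied by Kushner \cite{kushner} and by Gelfand and Mitter \cite{gm}. For independent samples, Azizian, Iutzeler, Malick and Mertikopoulos \cite{aimm,aimm2} describe the long-run law and the convergence time of stochastic gradient descent by Freidlin--Wentzell theory \cite{fw}. Rare large moves are also known to govern metastability under heavy-tailed noise \cite{ip}; here they are produced by dependence alone. To our knowledge, the sharp relation between step size, mixing rate and depth is new.

The iterates are not Markov, and a mixing stream need not satisfy a large deviation principle \cite{bd}. We therefore work with subsequential large deviation limits and identify them through a balance of probability fluxes. Puhalskii \cite{puh} uses this idea to derive large deviations of invariant measures from those of trajectories. In our setting the trajectory estimates hold only up to a finite exponential level, and the threshold comes from finding the exact level that is needed.

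The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. The data streams used in the converse are constructed in Appendix \ref{ap}.

\section{The main result}\label{sec:main}

We begin with the potential.

\begin{assumption}\label{as:U}
The gradient $\nabla U$ is locally Lipschitz, grows at most linearly, and satisfies $\liminf_{|\theta|\to\infty}\langle\nabla U(\theta),\theta\rangle/|\theta|^2>0$. The global minimizer $\opt$ is unique, and $U(\opt)=0$. The critical set $\K=\{\nabla U=0\}$ is a union of finitely many pieces, any two points of the same piece being joined by a Lipschitz curve in $\K$.
\end{assumption}

The last condition holds if $\K$ is finite, or a finite union of compact connected manifolds. Conditions of this kind are customary in \cite[Chapter 6]{fw} and \cite{aimm}. The depth of a point and the \emph{critical depth} are
$$
D(x)=\inf_{\psi}\max_t U(\psi(t))-U(x),\qquad D^*=\sup_{x\in\R^d}D(x),
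$$
where $\psi$ ranges over continuous paths from $x$ to $\opt$. Since $U$ increases along rays outside a ball, $D^*$ is finite.

The mixing coefficient $\alpha^Y(n)$ is the supremum of $|\P(F\cap F')-\P(F)\P(F')|$ over $F\in\sigma(Y_j,j\le0)$ and $F'\in\sigma(Y_j,j\ge n)$. A \emph{rate} is a non-increasing sequence $a(n)\in(0,1]$, $n\ge1$, that tends to zero. We call it \emph{regular} if $a(n)=O(n^{-p})$ for some $p>0$ and $\log(1/a(n))$ is regularly varying. For any rate, set
\begin{equation}\label{eq:N}
\tau(s)=\min\{n\ge1: a(n)\le e^{-s}\},\qquad
N(s)=\sum_{j=0}^{\lfloor\log_2s\rfloor}2^j\,\tau(2^{-j}s),\qquad s\ge1.
\end{equation}
Lemma \ref{lem:dev} will show that a multiple of $N(s)$ observations suffices to estimate a mean with error probability $O(e^{-s})$.

\begin{assumption}\label{as:H}
There are $\Delta,b,K>0$ such that, for all $\theta$ and $y$,
$$
\langle H(\theta,y),\theta\rangle\ge\Delta|\theta|^2-b,\qquad |H(\theta,y)|\le K(1+|\theta|).
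$$
For each $\theta$, we have $\E H(\theta,Y_0)=\nabla U(\theta)$, and $H(\cdot,Y_0)$ is almost surely continuous at $\theta$. Finally, $\alpha^Y(n)=O(a(n))$.
\end{assumption}

For bounded data the two inequalities amount to those of \cite{lr}. The continuity condition allows jumps at data-dependent locations. A pair $(H,Y)$ satisfying Assumption \ref{as:H} is called \emph{admissible} for $U$ and $a$.

A \emph{tuning} is a sequence $(\beta_i,\la_i,n_i)$ with $\beta_i\to\infty$ and $\la_i\to0$. For each $i$ we run \eqref{eq:theta} with the constant parameters $\beta_i,\la_i$. The initial values may depend on $i$, but are always assumed to stay in a bounded set. We omit the index $i$. Limits are taken as $i\to\infty$, and inequalities between the parameters are required only for large $i$. The mean occupation measure is
$$
\nu=\frac1n\sum_{k=0}^{n-1}\law{\theta_k}.
$$

\begin{theorem}\label{thm:suff}
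Let Assumptions \ref{as:U} and \ref{as:H} hold with an arbitrary rate $a$. Suppose that, for some $\rho>0$, the tuning satisfies
\begin{equation}\label{eq:cond}
\la N(\rho\beta)\to0\qquad\text{and}\qquad n\la\ge e^{\rho\beta}.
\end{equation}
Then, for every closed $F\subset\R^d$,
\begin{equation}\label{eq:upper}
\limsup\frac1\beta\log\nu(F)\le-\inf_{x\in F}\min\{U(x),\rho-D(x)\}.
\end{equation}
If $\rho>D^*$, then \eqref{eq:goal} holds and $(\theta_0+\dots+\theta_{n-1})/n\to\opt$ in $L^r$ for all $1\le r<\infty$. If \eqref{eq:cond} holds for every $\rho$, then $\nu$ satisfies the large deviation principle with speed $\beta$ and rate function $U$.
\end{theorem}

Neither condition in \eqref{eq:cond} can be imposed at a level below $D^*$ instead.

\begin{theorem}\label{thm:nec}
Let Assumption \ref{as:U} hold, let $0<\rho<\rho'<D^*$, and fix a tuning.
\begin{enumerate}[i)]
\item Suppose that $a$ is regular, $\liminf\la N(\rho\beta)>0$ and $n\la\ge e^{\rho'\beta}$. Then there is an admissible pair $(H,Y)$, not depending on $i$, with the following property. For any initial values, there is a neighbourhood $O$ of $\opt$ such that
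$$
\nu(O)\le e^{-(\rho'-\rho)\beta/2}\quad\text{for all large }i.
$$
The stream takes values in $\{0,1\}$, and $H(\cdot,0)$, $H(\cdot,1)$ are locally Lipschitz gradient fields.
\item Suppose that $n\la\le e^{\rho'\beta}$. Then, even for $H(\theta,y)=\nabla U(\theta)$, there are initial values and a neighbourhood $O$ of $\opt$ such that $\nu(O)\to0$.
\end{enumerate}
\end{theorem}

Part ii) is the familiar metastability bound, included for completeness. Call a tuning \emph{reliable} if \eqref{eq:goal} holds for all admissible pairs and all initial values.

\begin{corollary}\label{cor:main}
Let Assumption \ref{as:U} hold with $D^*>0$, and let $a$ be regular. Let $\rho_*$ be the supremum of the $\rho>0$ for which \eqref{eq:cond} holds, with $\rho_*=0$ if there are none. The tuning is reliable if $\rho_*>D^*$, and is not reliable if $\rho_*<D^*$.

In particular, for tunings with $\liminf\beta^{-1}\log(n\la)>D^*$ we have the following criteria.
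\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
$a(n)$ & order of $N(s)$ & the tuning is reliable\\ \hline
$n^{-p}$, $p>0$ & $e^{s/p}$ & if $\liminf\beta^{-1}\log(1/\la)>D^*/p$, and not if it is $<D^*/p$\\
$e^{-cn^\ga}$, $0<\ga<1$ & $s^{1/\ga}$ & if and only if $\la\beta^{1/\ga}\to0$\\
$e^{-cn}$ & $s\log s$ & if and only if $\la\beta\log\beta\to0$\\
$e^{-cn^\ga}$, $\ga>1$ & $s$ & if and only if $\la\beta\to0$
\end{tabular}
\end{center}
For $a(n)=n^{-p}$, a sequence $(\beta_i,n_i)$ with $\beta_i\to\infty$ can be completed to a reliable tuning if $\liminf\beta^{-1}\log n>(1+1/p)D^*$, and cannot if this lower limit is less than $(1+1/p)D^*$.
\end{corollary}

\begin{remark}
{\rm Suppose that $\law{\theta_k}$ converges in total variation to a law $\mu_{\la,\beta}$ as $k\to\infty$; see \cite{lr} for such results. We may then take $n$ so large that $\nu$ is within $e^{-\beta^2}$ of $\mu_{\la,\beta}$. Hence the estimates for $\nu$ in Theorems \ref{thm:suff} and \ref{thm:nec} i) hold for $\mu_{\la,\beta}$, with no condition on $n$.

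All our statements are asymptotic for fixed $U$. We make no claim in the boundary case $\rho_*=D^*$.}
\end{remark}

\section{Proofs}\label{sec:proof}

Assumption \ref{as:U} is in force throughout, and all pairs $(H,Y)$ are admissible. We write LDP for a large deviation principle with speed $\beta$ and a good rate function. The letters $c,C$ denote positive constants that do not depend on $i$.

The plan is as follows. We look at the trajectory from a uniformly chosen time and pass to a subsequence along which it satisfies an LDP. This gives an unknown rate function $J$ for $\nu$. Under \eqref{eq:cond}, the trajectory is stationary and follows the mean drift, apart from errors of probability $O(e^{-\rho\beta})$ (Lemma \ref{lem:limit}). The main step is Lemma \ref{lem:rigid}: if the rim of a well can be reached at total cost less than $\rho$, then $J-U$ is constant on that well. Applied to wells containing $\opt$, this proves Theorem \ref{thm:suff}. Applied to a deep well that is fed by bursts in the data, it proves Theorem \ref{thm:nec} i).

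\subsection{Deviations of the data stream}

The next proof adapts the Cantor set method of Merlev\`ede, Peligrad and Rio \cite{mpr}. Related inequalities for slower rates are in \cite{mpr2,rio}. We need a form that holds for every rate and loses no constant factor in the exponent.

\begin{lemma}\label{lem:dev}
For every bounded Borel function $f:\R^m\to\R$ and every $\delta>0$, there is $C$ such that
$$
\P\Big(\Big|\frac1\ell\sum_{j=0}^{\ell-1}f(Y_j)-\E f(Y_0)\Big|>\delta\Big)\le Ce^{-s},\qquad s\ge1,\quad \ell\ge CN(s).
$$
\end{lemma}

\begin{proof}
We may assume that $\E f(Y_0)=0$, $|f|\le1$, $\delta\le1$ and $\alpha^Y\le C_0a$. First let $\ell\ge N(s)$. Put $f_j=f(Y_j)$ for $0\le j<\ell$ and $f_j=0$ for other $j$, and let $\Sigma=\sum_jf_j$. Define
$$
\Lambda_0=\{0\},\qquad \Lambda_j=\Lambda_{j-1}\cup\big(\Lambda_{j-1}+\max\Lambda_{j-1}+\tau(2^j)\big).
$$
For $k=\lfloor\log_2s\rfloor$, the set $\Lambda_k$ has $2^k$ elements, and $\max\Lambda_k=\sum_{j=1}^k2^{k-j}\tau(2^j)\le N(s)\le\ell$.

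For $0<t\le1/2$, let $m_j=\sup_u\E\exp(t\sum_{v\in\Lambda_j}f_{u+v})$. Then $m_j\ge1$ and $m_0\le e^{t^2/2}$. Each half of $\Lambda_j$ contributes an exponential factor that differs from $1$ by at most $t2^{j-1}e^{t2^{j-1}}$. The covariance of two bounded variables is at most four times their mixing coefficient times the product of their sup norms \cite[Theorem 17.2.1]{il}. Hence
$$
m_j\le m_{j-1}^2+C_0e^{-2^j}t^24^je^{t2^j}\le m_{j-1}^2\exp\big(C_0t^24^je^{-2^{j-1}}\big).
$$
It follows that $\log m_k\le C_12^kt^2$, where $C_1=\frac12+C_0\sum_{j\ge1}2^je^{-2^{j-1}}$.

Since $\sum_{u=-\ell}^{\ell-1}\sum_{v\in\Lambda_k}f_{u+v}=2^k\Sigma$, Jensen's inequality gives $\E\exp(t2^k\Sigma/(2\ell))\le m_k$. The same holds for $-f$. Taking $t=\delta/(8C_1)$ in Markov's inequality, we obtain
\begin{equation}\label{eq:crude}
\P(|\Sigma|>\delta\ell/2)\le2e^{-cs},\qquad \ell\ge N(s),\qquad c=\delta^2/(128C_1).
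\end{equation}

Now fix integers $q\ge1/c$ and $r\ge4q/\delta$, and let $\ell\ge2rN(s)$. Split the indices into $2r$ consecutive blocks with lengths between $N(s)$ and $\ell/r$. Call a block bad if its average exceeds $\delta/2$ in absolute value. If $|\Sigma|>\delta\ell$, then more than $\delta r/2$ blocks are bad, so there are $q$ pairwise non-adjacent bad blocks. Such blocks are at distance at least $N(s)\ge\tau(s)$ from each other. By \eqref{eq:crude}, any given $q$ of them are all bad with probability at most $(2e^{-cs})^q+qC_0e^{-s}$. A union bound finishes the proof.
\end{proof}

For regular rates, the length $N(s)$ is attained by streams whose bursts cannot be ruled out from the past. The proof is in Appendix \ref{ap}.

\begin{lemma}\label{lem:burst}
Let $a$ be regular. There are $\eta>0$ and a strictly stationary $\{0,1\}$-valued process $Y$, with $\alpha^Y(n)=O(a(n))$ and $0<\P(Y_0=1)<1$, such that
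\begin{equation}\label{eq:burst}
\P\Big(\bigcup_{k=0}^{\ell-1}F_k\cap\{Y_k=\dots=Y_{k+\ell-1}=1\}\Big)\ge\frac{\eta e^{-s}}{s^2}\cdot\frac1\ell\sum_{k=0}^{\ell-1}\P(F_k)
\end{equation}
for all large $s$, all integers $1\le\ell\le\eta N(s)$ and all events $F_k\in\sigma(Y_j,j<k)$.
\end{lemma}

\subsection{Drift condition and limit rate functions}

\begin{lemma}\label{lem:drift}
For large $i$, we have $\sup_k\E\exp(\Delta\beta|\theta_k|^2/8)\le e^{C\beta}$.
\end{lemma}

\begin{proof}
We use the Lyapunov function of \cite{lr}, scaled by $\beta$. For small $\la$, Assumption \ref{as:H} gives
$$
|\theta-\la H(\theta,y)|^2\le(1-\la\Delta)|\theta|^2+\la(2b+\Delta).
$$
For $L(\theta)=\exp(\Delta\beta|\theta|^2/8)$, a Gaussian integral gives
$$
\E L\big(v+\sqrt{2\la/\beta}\,\xi_1\big)=(1-\la\Delta/2)^{-d/2}L(v)^{1/(1-\la\Delta/2)}.
$$
As $1-\la\Delta\le(1-\la\Delta/2)^2$, Jensen's inequality yields $\E L(\theta_{k+1})\le e^{C\la\beta}(\E L(\theta_k))^{1-\la\Delta/2}$ for $\beta\ge1$. Take logarithms and iterate.
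\end{proof}

Let $M=\lceil1/\la\rceil$, and let $\ka$ be uniform on $\{0,\dots,n-1\}$ and independent of $(Y,\xi)$. Define paths $X,Z$ on $[0,\infty)$ by linear interpolation of
$$
X(k/M)=\theta_{\ka+k},\qquad Z(k/M)=\sqrt{2\la/\beta}\,(\xi_{\ka+1}+\dots+\xi_{\ka+k}).
$$
Then $X(0)$ has law $\nu$ and is independent of $Z$, the stream $(Y_{\ka+j})_j$ has the law of $Y$, and
\begin{equation}\label{eq:X}
X(t)=X(0)-M\la\int_0^tH\big(X(\lfloor Mv\rfloor/M),Y_{\ka+\lfloor Mv\rfloor}\big)\dint v+Z(t).
\end{equation}
Path spaces carry the topology of locally uniform convergence.

In law, $Z$ is the polygonal interpolation of a Brownian motion multiplied by $\sqrt{2M\la/\beta}$. On a fixed interval, the interpolation error exceeds $\delta$ with probability at most $CMe^{-c\delta^2\beta M}$, which is negligible at speed $\beta$. By Schilder's theorem \cite[Theorem 5.2.3]{dz}, $Z$ is exponentially tight and satisfies the LDP with rate function
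$$
S(w)=\frac14\int_0^\infty|\dot w|^2\dint t.
$$
Here $S(w)=\infty$ unless $w$ is absolutely continuous and $w(0)=0$.

If $X(0)$ and $Z$ lie in given compact sets, then \eqref{eq:X}, Gronwall's lemma and the Arzel\`a--Ascoli theorem place $X$ in a compact set that does not depend on $i$. By Lemma \ref{lem:drift}, the pair $(X,Z)$ is therefore exponentially tight. An exponentially tight sequence on a Polish space has a subsequence satisfying an LDP \cite[Lemma 4.1.23]{dz}. Thus every subsequence has a further subsequence along which $(X,Z)$ satisfies an LDP. We call its rate function $\J$ a \emph{limit rate function}, and work along that subsequence whenever $\J$ is given.

By the contraction principle, $\nu$ satisfies the LDP with rate function $J(x)=\min\{\J(\varphi,w):\varphi(0)=x\}$, the minimum being over both $\varphi$ and $w$. Since $X(0)$ and $Z$ are independent, uniqueness of the rate function of $(X(0),Z)$ gives
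\begin{equation}\label{eq:product}
\min_{\varphi:\,\varphi(0)=x}\J(\varphi,w)=J(x)+S(w)\qquad\text{for all }x,w.
\end{equation}

Let $O$ be an open set. We say that $\J$ \emph{follows the mean drift in $O$ below $\rho$} if
\begin{equation}\label{eq:ode}
\varphi(t)=\varphi(0)-\int_0^t\nabla U(\varphi(v))\dint v+w(t)
\end{equation}
whenever $\J(\varphi,w)<\rho$ and $\varphi([0,t])\subset O$.

\begin{lemma}\label{lem:limit}
Let $\J$ be a limit rate function and let $\rho>0$.
\begin{enumerate}[i)]
\item If $n\la\ge e^{\rho\beta}$ and $\J(\varphi,w)<\rho$, then $J(\varphi(t))\le\J(\varphi,w)$ for all $t\ge0$.
\item If $\la N(\rho\beta)\to0$, then $\J$ follows the mean drift in $\R^d$ below $\rho$.
\item If $H(\theta,y)=\nabla U(\theta)$ for all $\theta\in O$ and all $y$, then $\J$ follows the mean drift in $O$ below $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $F$ be a closed ball centred at $\varphi(t)$. For small $\delta>0$, the paths that stay in the interior of $F$ during $[t,t+\delta]$ form a neighbourhood of $\varphi$. For large $i$, this time interval contains a grid point $k/M$, and
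$$
|\P(X(k/M)\in F)-\nu(F)|\le k/n=O(e^{-\rho\beta}).
$$
Hence $\nu(F)\ge\exp(-\beta\J(\varphi,w)-o(\beta))$, so $\inf_FJ\le\J(\varphi,w)$. Shrink $F$ and use lower semicontinuity.

ii) Suppose that the two sides of \eqref{eq:ode} are more than $5\delta t$ apart, where $\delta,t>0$. For each $x$, choose $r_x>0$ so small that
$$
\omega_x(y)=\sup_{|\theta-x|<2r_x}|H(\theta,y)-H(x,y)|
$$
satisfies $\E\omega_x(Y_0)<\delta$. This is possible by dominated convergence. (The function $\omega_x$ is bounded and universally measurable, so it agrees almost surely with a bounded Borel function.) In particular, $|\nabla U(\theta)-\nabla U(x)|<\delta$ for $|\theta-x|<2r_x$.

Split $[0,t]$ into finitely many intervals, each mapped by $\varphi$ into some ball $B(x,r_x)$. Each interval contains at least $c/\la$ steps, so Lemma \ref{lem:dev} applies with $s=\rho\beta$. Outside an event of probability $O(e^{-\rho\beta})$, the averages of $\omega_x(Y_{\ka+\lfloor Mv\rfloor})$ and $H(x,Y_{\ka+\lfloor Mv\rfloor})$ over each interval are within $\delta$ of their means.

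Suppose also that $X$ is uniformly close to $\varphi$ on $[0,t]$ and that $i$ is large. Then $X(\lfloor Mv\rfloor/M)\in B(x,2r_x)$ on the interval associated with $x$. The integrals in \eqref{eq:X} and \eqref{eq:ode} therefore differ by at most $4\delta t$. Since $M\la\to1$, the pair $(X,Z)$ can lie in a sufficiently small neighbourhood of $(\varphi,w)$ only on the exceptional event. The large deviation lower bound gives $\J(\varphi,w)\ge\rho$.

iii) Repeat this argument with balls $B(x,2r_x)\subset O$. Now $\omega_x$ and $H(x,\cdot)$ are constant, so there is no exceptional event.
\end{proof}

\subsection{Balance of fluxes in a well}

The potential is constant on each piece of $\K$, so it has finitely many critical values. A \emph{well of height $h$} is a connected component $\Gamma$ of $\{U<h\}$, where $h$ is not a critical value. A well is open and bounded, $U=h$ on $\partial\Gamma$, and $\K\cap\Gamma$ is compact.

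The action of an absolutely continuous path $\varphi$ on $[0,T]$ is
\begin{equation}\label{eq:action}
I_T(\varphi)=\frac14\int_0^T|\dot\varphi+\nabla U(\varphi)|^2\dint t
=\frac14\int_0^T\big(|\dot\varphi|^2+|\nabla U(\varphi)|^2\big)\dint t+\frac{U(\varphi(T))-U(\varphi(0))}2.
\end{equation}
Let $V(x,y)$ be the infimum of the action over paths in $\Gamma$ from $x$ to $y$, of any duration. It satisfies the triangle inequality and is $O(|x-y|)$ along segments in $\Gamma$. Hence it is finite and continuous on $\Gamma\times\Gamma$. Reversing time in \eqref{eq:action} gives
\begin{equation}\label{eq:rev}
U(x)+V(x,y)=U(y)+V(y,x).
\end{equation}
In particular, $V(x,y)\ge U(y)-U(x)$.

We need two more standard facts. First, $V$ vanishes between points of the same piece of $\K$, as one sees by traversing the connecting curve slowly. Second, every $x\in\Gamma$ satisfies $V(x,y)=0$ for some $y\in\K\cap\Gamma$: take a limit point of the gradient descent flow started at $x$.

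\begin{lemma}\label{lem:rigid}
Let $\Gamma$ be a well of height $h$. Suppose that $n\la\ge e^{\rho\beta}$ and that $\J$ follows the mean drift in $\Gamma$ below $\rho$. If $J(x)+h-U(x)<\rho$ for some $x\in\Gamma$, then $J-U$ is constant on $\Gamma$. Consequently,
\begin{equation}\label{eq:key}
J(x)\ge\min\big\{U(x)-\min\nolimits_\Gamma U,\ \rho-h+U(x)\big\}\qquad\text{for all }x\in\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Put $J_\rho=\min\{J,\rho\}$ and $G=J_\rho-U$.

\smallskip\noindent\emph{Step 1: paths of cost less than $\rho$.}
Let $\psi:[0,T]\to\Gamma$ satisfy $J(\psi(0))+I_T(\psi)<\rho$. Define $w$ on $[0,T]$ by \eqref{eq:ode} with $\varphi=\psi$, and keep it constant afterwards. By \eqref{eq:product}, there is a path $\varphi$ with $\varphi(0)=\psi(0)$ and $\J(\varphi,w)=J(\psi(0))+I_T(\psi)$. It solves \eqref{eq:ode} until it leaves $\Gamma$. Solutions of this equation are unique, so
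\begin{equation}\label{eq:realize}
\varphi=\psi\text{ on }[0,T],\qquad\J(\varphi,w)=J(\psi(0))+I_T(\psi).
\end{equation}
Lemma \ref{lem:limit} i) now gives
\begin{equation}\label{eq:sub}
J_\rho(v)\le J_\rho(u)+V(u,v),\qquad u,v\in\Gamma;
\end{equation}
the inequality is trivial if its right side is at least $\rho$. Thus $G$ is continuous on $\Gamma$ and takes finitely many values on $\K\cap\Gamma$.

\smallskip\noindent\emph{Step 2: a cut with unequal costs.}
Let $x$ be as in the statement and set $g=G(x)$, so that $g+h<\rho$. Consider the disjoint compact sets
$$
A=\{x\}\cup\{u\in\K\cap\Gamma:G(u)\le g\},\qquad B=\{v\in\K\cap\Gamma:G(v)>g\}.
$$
On $A$ we have $J_\rho<\rho$, so $J_\rho=J$ there. We shall show that $B$ is empty. Suppose that it is not, and put
$$
\Phi=\min_{u\in A,\,v\in B}\big(J(u)+V(u,v)\big).
$$
The sets $\{z\in\Gamma:\min_AV(z,\cdot)=0\}$ and $\{z\in\Gamma:\min_BV(z,\cdot)=0\}$ are non-empty and relatively closed, and they cover $\Gamma$. Since $\Gamma$ is connected, there are $z\in\Gamma$, $u\in A$ and $v\in B$ with $V(z,u)=V(z,v)=0$. By \eqref{eq:rev}, $V(u,v)\le V(u,z)=U(z)-U(u)$. Therefore $\Phi\le g+U(z)<g+h$.

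Choose $\eps>0$ such that $\Phi+2\eps\le g+h$ and $G\ge g+3\eps$ on $B$. For all $u\in A$ and $v\in B$, equation \eqref{eq:rev} gives
$$
J_\rho(v)+V(v,u)=G(v)-G(u)+J(u)+V(u,v)\ge\Phi+3\eps.
$$
By continuity, there are open neighbourhoods $A'\supset A$ and $B'\supset B$, with disjoint closures contained in $\Gamma$, such that
\begin{equation}\label{eq:nbhd}
J_\rho(v)+V(v,u)\ge\Phi+2\eps,\qquad G(v)\ge g,\qquad u\in\overline{A'},\ v\in\overline{B'}.
\end{equation}
Take a path $\psi$ in $\Gamma$ from $A$ to $B$ with $J(\psi(0))+I_T(\psi)\le\Phi+\eps$. Resting at its endpoint costs nothing, so we may take $T$ to be a positive integer. By \eqref{eq:realize},
\begin{equation}\label{eq:forward}
\P\big(X(0)\in A',\,X(T)\in B'\big)\ge e^{-(\Phi+\eps)\beta-o(\beta)}.
\end{equation}

\smallskip\noindent\emph{Step 3: returning is less likely.}
For an integer $r$, let $\mathcal R$ be the closed set of paths with $\varphi(0)\in\overline{B'}$ such that either
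\begin{itemize}
\item $\varphi(lT)\in\overline{A'}$ for some $1\le l\le r$, or
\item $\varphi(lT)\notin A'\cup B'$ for all $1\le l\le r$.
\end{itemize}
We claim that, for large $r$, we have $\J(\varphi,w)\ge\Phi+2\eps$ whenever $\varphi\in\mathcal R$. We may assume that $\J(\varphi,w)<\rho$. By \eqref{eq:product} and \eqref{eq:ode},
$$
\J(\varphi,w)\ge J_\rho(\varphi(0))+I_t(\varphi)\qquad\text{as long as }\varphi([0,t])\subset\Gamma.
$$
If $\varphi$ leaves $\Gamma$ by time $rT$, let $t$ increase to the exit time. This gives $\J(\varphi,w)\ge G(\varphi(0))+h\ge g+h\ge\Phi+2\eps$. If $\varphi$ stays in $\Gamma$ and the first alternative holds, use \eqref{eq:nbhd}.

In the remaining case, the points $\varphi(lT)$, $1\le l\le r$, lie in the compact set $\overline\Gamma\setminus(A'\cup B')$, which contains no critical point. Choose $\delta>0$ such that $|\nabla U|\ge\delta$ within distance $\delta$ of this set. During $[lT,(l+1)T]$, the path either stays within distance $\delta$ of $\varphi(lT)$ or travels that distance. In both cases the integral of $|\dot\varphi|^2+|\nabla U(\varphi)|^2$ over this interval is at least $\delta^2$. By \eqref{eq:action}, $I_{rT}(\varphi)\ge(r-1)\delta^2/4-h/2$, which exceeds $\rho$ for large $r$. This proves the claim, and hence
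\begin{equation}\label{eq:return}
\P(X\in\mathcal R)\le e^{-(\Phi+2\eps)\beta+o(\beta)}.
\end{equation}

\smallskip\noindent\emph{Step 4: counting crossings.}
Call $k$ a crossing if $\theta_k\in A'$ and $\theta_{k+MT}\in B'$. Call $k$ a return if the interpolated path started at index $k$ belongs to $\mathcal R$. Let $k<k'$ be consecutive crossings in one residue class modulo $MT$. Consider the last index of this class in $(k,k')$ at which the iterate lies in $B'$. From there, along the class, the iterates reach $A'$ before they revisit $B'$. Whether or not this takes more than $r$ moves, that index is a return.

Thus the number of crossings in $[0,n)$ exceeds the number of returns there by at most $MT$. Divide by $n$ and take expectations:
$$
\P\big(X(0)\in A',\,X(T)\in B'\big)\le\P(X\in\mathcal R)+MT/n.
$$
Since $MT/n=O(e^{-\rho\beta})$ and $\rho>\Phi+2\eps$, this contradicts \eqref{eq:forward} and \eqref{eq:return}. So $B$ is empty.

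\smallskip\noindent\emph{Step 5: conclusion.}
Given $y\in\Gamma$, choose $u\in\K\cap\Gamma$ with $V(y,u)=0$. By \eqref{eq:rev} and \eqref{eq:sub}, $G(y)\le G(u)\le G(x)$. Hence $J_\rho(y)=J(y)$, and $y$ satisfies the same hypothesis as $x$. Exchanging their roles gives $G(y)=G(x)$, so $J-U$ is constant on $\Gamma$. As $J\ge0$, this constant is at least $-\min_\Gamma U$, which proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:suff}}

\begin{proof}
Let $\J$ be any limit rate function. By Lemma \ref{lem:limit} ii), Lemma \ref{lem:rigid} applies to every well. Given $x$, choose a non-critical value $h>U(x)+D(x)$. The well of height $h$ that contains $x$ also contains $\opt$. Letting $h$ decrease to $U(x)+D(x)$ in \eqref{eq:key}, we obtain
$$
J(x)\ge\min\{U(x),\rho-D(x)\}.
$$
Every subsequence has a further subsequence with a limit rate function, so \eqref{eq:upper} holds along the whole sequence.

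If $\rho>D^*$, then \eqref{eq:upper} shows that $\nu$ converges weakly to the point mass at $\opt$. By Lemma \ref{lem:drift} and Jensen's inequality, $\int e^{\Delta|\theta|^2/8}\,\nu(\mathrm d\theta)$ stays bounded. Hence $\int|\theta-\opt|^r\,\nu(\mathrm d\theta)\to0$ for all $1\le r<\infty$. This gives \eqref{eq:goal} and, by convexity, the convergence of the averages.

If \eqref{eq:cond} holds for every $\rho$, then Lemma \ref{lem:rigid} shows that $J-U$ is constant on every well containing a zero of $J$. These wells exhaust $\R^d$. Since $\min J=\min U=0$, we get $J=U$ for every limit rate function, which proves the LDP.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nec} and Corollary \ref{cor:main}}

Choose $x$ with $D(x)>\rho'$, and a non-critical value $h$ with $U(x)+\rho'<h<U(x)+D(x)$. The well $\Gamma$ of height $h$ that contains $x$ satisfies
\begin{equation}\label{eq:trap}
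\opt\notin\overline\Gamma,\qquad h-\min\nolimits_\Gamma U>\rho'.
\end{equation}
We first build a gradient field that leads from $\opt$ into $\Gamma$ and leaves the dynamics in $\Gamma$ unchanged.

\begin{lemma}\label{lem:steer}
For every $t_0>0$, there is a function $W$ whose gradient is Lipschitz, compactly supported and zero on $\Gamma$, such that the solution of
$$
\dot\psi=-\nabla U(\psi)-\nabla W(\psi),\qquad\psi(0)=\opt,
$$
enters $\Gamma$ before time $t_0$.
\end{lemma}

\begin{proof}
Translate so that $\opt=0$. Let $x_0=Re$, with $|e|=1$ and $R>0$, be a point of $\overline\Gamma$ nearest to the origin. Since $h$ is not a critical value, $\Gamma$ coincides with $\{U<h\}$ near $x_0$, and $-\nabla U(x_0)$ is a positive multiple of $e$. We take $W=\sigma W_0$ with $\sigma$ large, where
$$
W_0(\theta)=(R^2-|\theta|^2)_+^2\,(2R-\langle\theta,e\rangle).
$$
We have
$$
-\nabla W_0(\theta)=(R^2-|\theta|^2)_+\,v(\theta),\qquad v(\theta)=4(2R-\langle\theta,e\rangle)\theta+(R^2-|\theta|^2)_+\,e.
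$$
This field is Lipschitz and vanishes for $|\theta|\ge R$, hence on $\Gamma$. Also, $v(x_0)=4R^2e$.

On a small ball around $x_0$, the angle between $v$ and $-\nabla U$ is at most $\pi/3$, and $|\nabla U|\ge2c$ for some $c>0$. For every $\sigma\ge0$, the field $-\nabla U-\sigma\nabla W_0$ has length at least $2c$ on this ball and makes an angle of at most $\pi/3$ with $-\nabla U$. Along its flow in the ball, $U$ therefore decreases by at least $c$ per unit length and $2c^2$ per unit time. Hence there is an open neighbourhood of $x_0$, independent of $\sigma$, from which the flow enters $\Gamma$ within time $t_0/2$.

The flow of $-\nabla W_0$ started at $0$ runs along the segment towards $x_0$ and converges to $x_0$. It is in that neighbourhood at some finite time $t'$. As $\sigma\to\infty$, the path $t\mapsto\psi(t/\sigma)$ converges to this flow uniformly on $[0,t']$. So, for large $\sigma$, the path $\psi$ reaches the neighbourhood at time $t'/\sigma<t_0/2$.
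\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
i) Take $Y$ and $\eta$ from Lemma \ref{lem:burst}, and set $q=\P(Y_0=1)$. Since $\liminf\la N(\rho\beta)>0$, there is $t_0>0$ such that $\lceil t_0M\rceil\le\eta N(\rho\beta)$ for large $i$. With $W$ and $\psi$ from Lemma \ref{lem:steer}, define
$$
H(\theta,y)=\nabla U(\theta)+\frac{\mathbf 1_{\{y=1\}}-q}{1-q}\,\nabla W(\theta).
$$
This pair is admissible, and $H(\cdot,1)=\nabla U+\nabla W$.

Put $\eps=(\rho'-\rho)/4$. By continuity, there is $0<t_1<t_0$ such that $x_*=\psi(t_1)$ lies in $\Gamma$ and $U(x_*)>h-\eps$. Let $\J$ be any limit rate function. Since $H=\nabla U$ on $\Gamma$, Lemma \ref{lem:limit} iii) allows us to apply Lemma \ref{lem:rigid} at level $\rho'$. By \eqref{eq:key} and \eqref{eq:trap},
\begin{equation}\label{eq:rim}
J(x_*)\ge\rho'-\eps.
\end{equation}

We claim that $J(\opt)\ge3\eps$. Suppose otherwise, so that $J(\opt)+\rho<\rho'-\eps$. Let $F$ be a closed ball centred at $x_*$, and let $\ell=\lceil t_1M\rceil$. For $\delta>0$ and $0\le k<\ell$, consider the events
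$$
F_k=\Big\{|\theta_{\ka+k}-\opt|<\delta,\ \max_{j\le\ell}\big|Z((k+j)/M)-Z(k/M)\big|<\delta\Big\}.
$$
While the data equal $1$, the recursion is an Euler scheme for the equation of $\psi$, perturbed by the increments of $Z$. By the discrete Gronwall lemma, we can fix $\delta$ so that, for large $i$,
$$
F_k\cap\{Y_{\ka+k}=\dots=Y_{\ka+k+\ell-1}=1\}\subset\{\theta_{\ka+k+\ell}\in F\}.
$$
The two conditions defining $F_k$ are independent, and the probability of the second tends to one. Hence $\P(F_k)\ge\frac12\big(\nu(B(\opt,\delta))-\ell/n\big)$.

Given $(\ka,\xi)$, the event $F_k$ depends only on the data before time $\ka+k$. Apply \eqref{eq:burst} conditionally on $(\ka,\xi)$, with $s=\rho\beta$, and integrate. Since $\ell/n=O(e^{-\rho'\beta})$ and $J(\opt)<\rho'$, we obtain
$$
\P\big(X\text{ visits }F\text{ during }[0,2t_1+1]\big)\ge e^{-(J(\opt)+\rho)\beta-o(\beta)}.
$$
This is a closed condition on the path, so there is $(\varphi,w)$ with $\J(\varphi,w)\le J(\opt)+\rho<\rho'$ such that $\varphi$ visits $F$. Lemma \ref{lem:limit} i) gives $\inf_FJ\le J(\opt)+\rho$. Shrinking $F$, we get $J(x_*)<\rho'-\eps$, contrary to \eqref{eq:rim}. The claim follows.

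If the assertion of i) were false, there would be a subsequence $i_l$ with $\nu_{i_l}(B(\opt,1/l))>e^{-2\eps\beta_{i_l}}$. Any limit rate function along it would satisfy $J(\opt)\le2\eps$, contradicting the claim.

\smallskip
ii) Let $H=\nabla U$. Construct $X$ from an auxiliary run, started at $\opt$, with $n$ replaced by $n'=\lceil e^{\beta^2}/\la\rceil$. Lemma \ref{lem:limit} i), iii) and Lemma \ref{lem:rigid} apply to it at every level. As in the proof of Theorem \ref{thm:suff}, every limit rate function has $J=U$. By Lemma \ref{lem:limit} i), $\J\ge h$ on paths that visit $\partial\Gamma$. Therefore
$$
\P(X(0)\in\Gamma)\ge e^{-\beta\min_\Gamma U-o(\beta)},\qquad
\P\big(X\text{ visits }\partial\Gamma\text{ during }[0,1]\big)\le e^{-h\beta+o(\beta)}.
$$
Let $T=\lceil n/M\rceil\le2e^{\rho'\beta}$. Shifting $X$ by an integer time of at most $T$ changes probabilities by at most $MT/n'$. So
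$$
\P\big(X\text{ visits }\partial\Gamma\text{ during }[0,T]\big)\le T\big(e^{-h\beta+o(\beta)}+MT/n'\big)\le e^{(\rho'-h)\beta+o(\beta)}.
$$
By \eqref{eq:trap}, the conditional probability of this event given $X(0)\in\Gamma$ tends to zero. The recursion is now a homogeneous Markov chain. Hence there are initial values in $\Gamma$ from which its first $n$ iterates stay in $\Gamma$ with probability tending to one. Take $O=\R^d\setminus\overline\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
If $\rho_*>D^*$, apply Theorem \ref{thm:suff}. If $\rho_*<D^*$, choose $\rho_*<\rho<\rho'<D^*$. If $n\la\le e^{\rho'\beta}$ infinitely often, apply Theorem \ref{thm:nec} ii) along a subsequence. Otherwise $\la N(\rho\beta)$ does not tend to zero, and Theorem \ref{thm:nec} i) applies along a subsequence. In both cases \eqref{eq:goal} fails.

The table follows by inserting $\tau(s)=\lceil e^{s/p}\rceil$ or $\tau(s)=\lceil(s/c)^{1/\ga}\rceil$ in \eqref{eq:N}. Finally, let $a(n)=n^{-p}$. Then \eqref{eq:cond} forces $n\ge e^{\rho(1+1/p)\beta}$ for large $i$. Conversely, suppose that $n\ge e^{\rho(1+1/p)\beta}$ with $\rho>D^*$. With $\la=e^{-\rho\beta/p}$, condition \eqref{eq:cond} holds at every level below $\rho$.
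\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:burst}}\label{ap}

Let $\ga\ge0$ be the index of regular variation of $\log(1/a(n))$. We distinguish three cases.

\subsection*{The case $\ga>1$}

Here $\tau(s)=O(s^{1/\ga'})$ for some $\ga'>1$, so $N(s)=O(s)$. Independent fair bits have the required property, because $2^{-\ell}\ge e^{-s}$ for $\ell\le s$.

\subsection*{The case $\ga<1$}

Choose $L>L'>2$ with $L^\ga<2$. Regular variation gives $\tau(2s)>L(\tau(s)-1)\ge L'\tau(s)$ for large $s$. Thus the terms in \eqref{eq:N} decrease geometrically, except for a bounded number of final terms, each at most twice its predecessor. Hence $N(s)=O(\tau(s))$.

Activate the intervals $[k,k+2^j)$, for $k\in\Z$ and $j\ge1$, independently with probabilities
$$
p_j=\frac{a(2^j)}{4j^22^j}.
$$
Set $Y_t=1$ if $t$ lies in an active interval, and $Y_t=0$ otherwise. This process is stationary, and $0<\P(Y_0=1)\le\sum_j2^jp_j<1$. The probability that some active interval contains both $0$ and $g$ is at most $\sum_{2^j>g}2^jp_j\le a(g)$. If all intervals containing both points are discarded, then $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge g}$ become independent. Hence $\alpha^Y(g)\le3a(g)$.

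For small $\eta$, the condition $\ell\le\eta N(s)$ implies $2\ell<\tau(s)$. Choose $j\ge1$ with $\ell\le2^j\le2\ell$. Then $a(2^j)>e^{-s}$. Since $a(n)=O(n^{-p})$, we also have $j\le Cs$, and so $p_j\ge ce^{-s}/(s^2\ell)$.

For $0\le k<\ell$, intersect $F_k$ with the event that $[k,k+2^j)$ is active and that $[k',k'+2^j)$ is inactive for all $k<k'<\ell$. The latter event is independent of $F_k$. The intersections are disjoint and have probabilities at least $p_j(1-\ell p_j)\P(F_k)\ge\frac34p_j\P(F_k)$. Summing over $k$ gives \eqref{eq:burst}, after decreasing $\eta$ if necessary.

\subsection*{The case $\ga=1$}

Now $N(s)$ is of larger order than $\tau(s)$, and independent bursts are too short. We apply signed perturbations to a product measure. Each one raises the probability of a run but becomes invisible when a short block is left unobserved. The induction that proves positivity is in the spirit of the local lemma and of Shearer's extremal measures \cite{shearer}.

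\smallskip\noindent\emph{Step 1: parameters.}
The function $\tau$ is regularly varying with index $1$ \cite[Theorem 1.5.12]{bgt}. For a large constant $s_0$, set
$$
L(s)=\frac s{80}\Big(1+\int_{s_0}^{\max\{s,s_0\}}\frac{\tau(u)}{u^2}\dint u\Big),\qquad s\ge0.
$$
This is an increasing bijection of $[0,\infty)$. Comparing \eqref{eq:N} with an integral and using $\tau(2u)=O(\tau(u))$, we get
\begin{equation}\label{eq:NL}
N(s)\le2s\int_1^{2s}\frac{\tau(u)}{u^2}\dint u=O(L(s)).
\end{equation}
For a finite non-empty interval $I\subset\Z$, let $s_I=L^{-1}(|I|)$. If $I'\subset I$, then $|I|/s_I-|I'|/s_{I'}\le\tau(s_I)/(80s_{I'})$. Equivalently,
\begin{equation}\label{eq:concave}
s_{I'}\le\frac{s_I}{|I|}\Big(|I'|+\frac{\tau(s_I)}{80}\Big).
\end{equation}

Call $I$ \emph{short} if $s_I\le s_0$, in which case $s_I=80|I|$, and \emph{long} otherwise. Divide each long interval into $k_I$ consecutive blocks of length at most $\tau(s_I)/5$. Do this in a translation invariant way, and so that all blocks have length at least $\tau(s_I)/20$ unless $k_I=1$. Put $\delta_I=2^{k_I}\exp(-s_I^{3/4})$.

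We have $\tau(s)=s^{1+o(1)}$ and $s/80\le L(s)\le s^{1+o(1)}$, uniformly in $s_0\ge1$. In particular, $k_I=s_I^{o(1)}$. We can therefore fix $s_0\ge16$ so large that every long $I$ satisfies
\begin{equation}\label{eq:par}
\frac{s_I\tau(s_I)}{80|I|}\ge s_I^{3/4}+\log4,\qquad\frac{\tau(s_I)}5\le\frac{\tau(s_I/2)}2,
\end{equation}
and also
\begin{equation}\label{eq:sum}
\sum_{I\text{ long},\ I\ni0}\delta_I\le\frac14.
\end{equation}

\smallskip\noindent\emph{Step 2: the measures.}
For $S\subset\Z$, let $R_S$ be the push-forward of signed measures on $\{0,1\}^\Z$ under the map that sets all coordinates in $S$ to $1$. These operators are positive and satisfy $R_SR_{S'}=R_{S\cup S'}$, so they commute. For a long interval $I$, define
$$
T_I=\mathrm{Id}+e^{-s_I}\prod_{B\text{ a block of }I}(R_B-\mathrm{Id}),\qquad Q_I=\mathrm{Id}+e^{-s_I}R_I.
$$
The operator $T_I$ preserves total mass. With respect to the total variation norm,
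\begin{equation}\label{eq:norm}
\|T_I-\mathrm{Id}\|\le2^{k_I}e^{-s_I}\le\delta_Ie^{-s_I/2}.
\end{equation}
On the marginal over $\Lambda\subset\Z$, the operator $R_S$ acts as $R_{S\cap\Lambda}$. Hence $T_I$ acts as the identity on this marginal whenever one of its blocks is disjoint from $\Lambda$.

A finite family $\A$ of long intervals is \emph{hereditary} if it contains all long subintervals of its members. Let $P_\emptyset$ be the law of independent fair bits, and let $P_\A=\prod_{I\in\A}T_I\,P_\emptyset$. We prove the following for hereditary $\A$, by induction on its size.
\begin{enumerate}[(a)]
\item $P_\A$ is a probability measure. If $I\in\A$ is maximal under inclusion, then
$$
(1-\delta_I)Q_IP_{\A\setminus\{I\}}\le P_\A\le(1+\delta_I)Q_IP_{\A\setminus\{I\}}.
$$
\item If $I$ is short or belongs to $\A$, then $R_IP_\A\le4e^{s_I}P_\A$.
\end{enumerate}

For (a), let $I$ be maximal and put $P'=P_{\A\setminus\{I\}}$. Then $P_\A-Q_IP'=e^{-s_I}\sum_S\pm R_SP'$, where $S$ ranges over the unions of blocks other than $I$ itself. Suppose that $S$ is non-empty, with components $I_1,\dots,I_r$. It omits at least $\max\{1,r-1\}\ge r/2$ blocks, so $\sum_j|I_j|\le|I|-r\tau(s_I)/40$. By \eqref{eq:concave},
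$$
\sum_{j=1}^rs_{I_j}\le s_I-r\,\frac{s_I\tau(s_I)}{80|I|}.
$$
Each $I_j$ is short or lies in $\A\setminus\{I\}$. Repeated use of (b) for $P'$, followed by \eqref{eq:par}, gives
$$
R_SP'\le\exp(s_I-s_I^{3/4})\,P'.
$$
This also holds for $S=\emptyset$. Thus $|P_\A-Q_IP'|\le\delta_IP'\le\delta_IQ_IP'$, which proves (a).

For (b), fix a site $x$. Remove the members of $\A$ that contain $x$, in order of decreasing length, and call the remaining family $\A'$. Each interval is maximal when it is removed, so all intermediate families are hereditary. By (a),
$$
c_-QP_{\A'}\le P_\A\le c_+QP_{\A'},\qquad Q=\prod_{I\in\A,\,I\ni x}Q_I,\qquad c_\pm=\prod_{I\in\A,\,I\ni x}(1\pm\delta_I).
$$
By \eqref{eq:sum}, $c_+/c_-\le2$. If $x\in I\in\A$, then $R_IQ_I=(1+e^{-s_I})R_I\le2e^{s_I}Q_I$ on positive measures. Hence $R_IP_\A\le4e^{s_I}P_\A$. Moreover, the coordinate $x$ is an independent fair bit under $P_{\A'}$. Thus $R_{\{x\}}P_{\A'}\le2P_{\A'}$, and so $R_{\{x\}}P_\A\le4P_\A$. For a short interval this gives $R_IP_\A\le4^{|I|}P_\A\le e^{s_I}P_\A$. The argument includes the case $\A=\emptyset$, so the induction is complete.

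\smallskip\noindent\emph{Step 3: the stationary limit.}
Only intervals that meet a finite set $\Lambda$ affect the marginal over $\Lambda$, and the norms \eqref{eq:norm} are summable over these intervals. Hence the finite-dimensional marginals of $P_\A$ converge as $\A$ increases to the family of all long intervals. The limit $P$ does not depend on the exhaustion, so it is translation invariant. Let $Y$ have law $P$. By \eqref{eq:sum} and \eqref{eq:norm}, $|\P(Y_0=1)-\frac12|\le e^{1/4}-1<\frac12$.

Property (b) passes to the limit for every interval. Take $I=[k,k+\ell)$ with $\ell\le L(s)$, so that $s_I\le s$. Since $F_k$ does not depend on the coordinates in $I$,
$$
P(F_k)=(R_IP)\big(F_k\cap\{Y=1\text{ on }I\}\big)\le4e^sP\big(F_k\cap\{Y=1\text{ on }I\}\big).
$$
Choose the $k$ that maximizes $P(F_k)$ and use \eqref{eq:NL}. This gives \eqref{eq:burst}.

\smallskip\noindent\emph{Step 4: mixing.}
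Let $g\ge2$, $\Lambda=\Z\setminus\{1,\dots,g-1\}$ and $x=\lfloor g/2\rfloor$. Form $\A'$ from $\A$ as in Step 2. Under $P_{\A'}$, the coordinates to the left of $x$ are independent of those to its right.

Consider a long interval $I\ni x$. If its block containing $x$ has length at most $g/2$, then this block is disjoint from $\Lambda$, and $T_I$ does not affect the marginal over $\Lambda$. Otherwise $g/2<\tau(s_I)/5$, so $g<\tau(s_I/2)$ by \eqref{eq:par}. Then $e^{-s_I/2}<a(g)$, and \eqref{eq:norm} gives $\|T_I-\mathrm{Id}\|\le\delta_Ia(g)$. The marginals of $P_\A$ and $P_{\A'}$ over $\Lambda$ therefore differ in norm by at most
$$
\prod_{I\ni x}\big(1+\delta_Ia(g)\big)-1\le e^{a(g)/4}-1\le a(g)/3.
$$
Thus, under $P_\A$, the indicators of any two events in $\sigma(Y_j,j\le0)$ and $\sigma(Y_j,j\ge g)$ have covariance at most $a(g)$ in absolute value. This bound passes to $P$ for cylinder events, and then by approximation for all such events. Hence $\alpha^Y(g)\le a(g)$ for $g\ge2$. \qed

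\end{document}
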